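# How much disagreement empties the Bayesian core?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the $n$ players of a coalitional game hold different opinions about its payoff function, there may be no allocation that all of them regard as stable. This paper asks how many coalitions must be in dispute for this to happen, assuming that the opinions are supermodular and agree on the grand coalition. With $k$ opinions, at least $k(2^{n/k}-1)$ coalitions must be disputed, and this is exact when $k\ge2$ divides $n$. Up to a constant factor, the bound persists for approximate agreement and approximate stability. Opinion exchange removes the dependence on $k$. After one truthful round on the uniform complete network with trust parameter $\theta$, the Bayesian core is non-empty if at most $2^{\theta n/2}/(12n)$ coalitions were disputed, or if all disputed coalitions had at most $\theta n/2$ members. The constant $1/2$ is optimal in both conditions. For general networks, $\theta$ is replaced by a Doeblin coefficient.

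## I. Introduction

Coalitional game theory is used to divide the value of a joint venture among participants who often assess each other differently. Bayesian versions of the core were introduced for this situation in [2], [3]. Jiang, Roozbehani and Dahleh [1] give each player a private supermodular payoff function and let the players exchange these opinions over a network. They argue that the Bayesian core is typically empty for independently sampled opinions, and show that it is non-empty at or sufficiently near consensus.

Near consensus, the players differ by a small amount on every coalition. Disputes can also take another form, in which the players differ sharply about some teams and agree about the rest. How many coalitions must be disputed before the Bayesian core can be empty?

Without supermodularity, two suffice. Let one game give value 1 to $S$ and $N$, let another give value 1 to $N\setminus S$ and $N$, and let all other values be 0. Their cores are non-empty and disjoint. With supermodularity, Shapley's theorem on marginal vectors [4] shows that every maximal chain must contain a disputed coalition. This gives a lower bound of $n$.

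Intersections of cores have been studied from other directions. Nedić and Bauso [5] assume that a robust game has a non-empty core and give a bargaining protocol that reaches it. Černý [6] considers the intersection of the cores of all convex extensions of a partially known game, and finds it empty in general when only the singletons and the grand coalition are known. Frank's separation theorem [7] characterizes when two supermodular games have a common core point. To the author's knowledge, the number of disputed coalitions has not been considered.

This paper proves three results for supermodular opinions with a common value of the grand coalition.

1. If $k$ opinions have an empty Bayesian core and opinion $i$ is the most optimistic one on $m_i$ disputed coalitions, then $\prod_i(1+m_i)\ge2^n$. This inequality is sharp.
2. If $k$ opinions, $2\le k\le n$, agree within $\delta$ outside $\frac k4 2^{n/k}$ coalitions, then some allocation is stable within $4\delta$, however large the remaining disputes are.
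3. With $n$ opinions, $n$ disputed coalitions can empty the Bayesian core. Once all opinions share a common supermodular component of weight $\alpha$, more than $2^{\alpha n/2}/(12n)$ coalitions must be disputed among the components. A single round of exchange can therefore raise the threshold from linear to exponential.

The extremal family in the first result also appears in a conjecture of Frein, Lévêque and Sebő [8] on generating all sets as unions of $k$ given sets. Ellis and Sudakov [9] proved the version for disjoint unions when $n$ is a large multiple of $k$. The idea of counting $k$-tuples comes from that problem, although none of its results is needed here. Two other borrowed techniques are uncrossing [10] and the raising of coordinates at equal speed [11].

The paper proceeds as follows. Section II gives the model. Section III treats $k$ opinions, with exact agreement in Theorem 1 and Proposition 1 and approximate agreement in Theorem 2. Section IV treats opinion exchange in Theorem 3 and Corollary 1, and Proposition 2 shows sharpness. Section V gives applications, and Section VI concludes.

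## II. Coalitional games and opinion models

### A. Notations and definitions

Let $N=\{1,\dots,n\}$ with $n\ge2$. A *game* on a finite set $X$ is a function $v:2^X\to\mathbb R$ with $v(\emptyset)=0$. It is *supermodular* if
$$v(S)+v(T)\le v(S\cup T)+v(S\cap T)\qquad\text{for all }S,T\subseteq X.$$
For a vector $g$, write $g(S)=\sum_{a\in S}g_a$. The *core* of $v$ consists of all $g$ with $g(X)=v(X)$ and $g(S)\ge v(S)$ for every $S$.

**Definition 1.** An *opinion* is a supermodular game on $N$ with $v(N)=1$. The *Bayesian core* of a finite family of opinions is the intersection of their cores.

The normalization is that of [1, Section III]. The definition in [1] allows $g(N)\le1$, which does not affect non-emptiness.

**Definition 2.** Given games $v_1,\dots,v_k$, a coalition $S$ is *disputed* if the values $v_i(S)$ are not all equal. The family of disputed coalitions is $\mathcal D$. For each $S\in\mathcal D$, fix an index that maximizes $v_i(S)$ and call it the *champion* of $S$. Let $m_i$ be the number of disputed coalitions with champion $i$. If $S$ is undisputed, $v(S)$ denotes its common value.

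### B. Coalitional game

For non-negative weights $\lambda_S$ on the non-empty subsets of $X$, the *load* of a player $a$ is $\sum_{S\ni a}\lambda_S$. The weights are *balanced* if every load is 1. Three classical results will be used.

- **Bondareva–Shapley** [12], [13]. The core of a game $h$ on $X$ is empty iff $\sum_S\lambda_Sh(S)>h(X)$ for some balanced $\lambda$.
- **Shapley** [4]. In a supermodular game, the vector of marginal contributions along any maximal chain lies in the core.
- **Frank** [7]. If $v$ and $-f$ are supermodular games and $v\le f$, then some vector $g$ satisfies $v(S)\le g(S)\le f(S)$ for all $S$.

For games that agree on $X$, the intersection of their cores is the core of their pointwise maximum.

**Lemma 1.** Let $h$ be a game on $X$ with empty core. There are balanced weights $\lambda$, supported on proper subsets of $X$, such that:

1. if $S,T$ are in the support and $h(S)+h(T)\le h(S\cup T)+h(S\cap T)$, then $S$ and $T$ are nested;
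2. no member of the support is nested with all the others.

*Proof.* Among the balanced weights maximizing $\sum\lambda_Sh(S)$, choose one maximizing $\sum\lambda_S|S|^2$. The first maximum exceeds $h(X)$, so $\lambda_X<1$. If $\lambda_X>0$, deleting $X$ and dividing the other weights by $1-\lambda_X$ would increase the first objective. Hence $\lambda_X=0$.

If $S,T$ violate item 1, move a small weight from $S,T$ to $S\cup T,S\cap T$, discarding the empty set if it occurs. The loads are preserved, the first objective does not decrease, and the second increases. This is a contradiction.

If $S$ violates item 2, take $a\in S$ and $b\in X\setminus S$. Every support set containing $b$ also contains $a$, while $S$ contains $a$ but not $b$. Thus $a$ has a larger load than $b$, again a contradiction. ∎

### C. Opinion consensus

Let $W=[w_{ij}]$ be a stochastic matrix and $\theta\in(0,1)$ a trust parameter. In the model of [1], player $j$ reports $x_j[t]$ at time $t$, and
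$$v_i[t+1]=\theta\sum_jw_{ij}x_j[t]+(1-\theta)v_i[t].\tag{1}$$
Under truthful reporting, $x_j[t]=v_j[t]$, so
$$v_i[t]=\sum_j(P_t)_{ij}v_j[0],\qquad P_t=((1-\theta)I+\theta W)^t.$$

The *Doeblin coefficient* of a stochastic matrix $P$ is $\alpha(P)=\sum_j\min_iP_{ij}$. Write $\alpha_t=\alpha(P_t)$. If all rows of $W$ are equal, then $W^2=W$ and $\alpha_t=1-(1-\theta)^t$. This includes the uniform complete network, $w_{ij}=1/n$.

## III. Disputes among $k$ opinions

### A. Exact agreement on the other coalitions

For undisputed coalitions $A\subsetneq B$, consider the supermodular games
$$v_i^{A,B}(S)=v_i(A\cup S)-v(A),\qquad S\subseteq B\setminus A.$$
Call the interval $[A,B]$ *blocked* if their cores have no common point. The next two lemmas show that an empty Bayesian core produces many blocked intervals, and that each of them is determined by at most $k$ disputed coalitions.

**Lemma 2.** Suppose that $[\emptyset,N]$ is blocked and that $R\ne\emptyset,N$ is undisputed. Then $[\emptyset,R]$ or $[R,N]$ is blocked.

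*Proof.* Otherwise, concatenate common core points of the two intervals to obtain $g\in\mathbb R^N$. Then $g(N)=1$, and for all $i$ and $S$,
$$g(S)\ge v_i(S\cap R)+v_i(S\cup R)-v(R)\ge v_i(S).$$
So $[\emptyset,N]$ is not blocked. ∎

**Lemma 3.** If $[A,B]$ is blocked, there is a non-empty family of disputed coalitions with distinct champions whose intersection is $A$ and whose union is $B$.

*Proof.* Apply Lemma 1 to $h=\max_i v_i^{A,B}$ on $X=B\setminus A$. If one index attains the maximum at two support sets, they are nested, by supermodularity and item 1. If $A\cup S$ were undisputed for a support set $S$, every index would attain the maximum at $S$, contradicting item 2. The support therefore splits into chains $\mathcal C_i$ according to the champion of $A\cup S$.

Let $J$ be the set of indices whose chains are non-empty. For $i\in J$ and $a\in X$, define
$$y_i(a)=\sum_{S\in\mathcal C_i,\ a\in S}\lambda_S .$$
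Then $\sum_{i\in J}y_i(a)=1$. Each $y_i$ is non-constant, since it is positive on the smallest member of $\mathcal C_i$ and zero outside the largest. Moreover, $\{a:y_i(a)>\tau\}$ belongs to $\mathcal C_i$ whenever $0\le\tau<\max y_i$.

Choose a probability vector $p$ on $X$ such that, for every $i\in J$, the mean $\tau_i=\sum_ap_ay_i(a)$ is not a value of $y_i$. This is possible because the excluded vectors lie in finitely many proper affine sections of the simplex. Then $T_i=\{a:y_i(a)>\tau_i\}$ belongs to $\mathcal C_i$, and $\sum_{i\in J}\tau_i=1$.

For every $a\in X$, the numbers $y_i(a)-\tau_i$ are non-zero and sum to zero. Thus $a$ belongs to some of the $T_i$ but not to all of them. The coalitions $A\cup T_i$, $i\in J$, form the required family. ∎

**Theorem 1.** If the Bayesian core of opinions $v_1,\dots,v_k$ is empty, then
$$\prod_{i=1}^k(1+m_i)\ge2^n.\tag{2}$$
For every partition of $N$ into $k\ge2$ non-empty blocks $B_1,\dots,B_k$, there are opinions with empty Bayesian core and $1+m_i=2^{|B_i|}$.

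*Proof.* There are exactly $\prod_i(1+m_i)-1$ non-empty families of disputed coalitions with distinct champions. Associate with each family the pair consisting of its intersection and its union. The following pairs occur:

- $(R,R)$ for every disputed $R$;
- $(\emptyset,R)$ or $(R,N)$ for every undisputed $R\ne\emptyset,N$, by Lemmas 2 and 3;
- $(\emptyset,N)$, by Lemma 3.

These are $2^n-1$ distinct pairs, which proves (2).

For the second statement, take the unanimity games
$$v_i(S)=\begin{cases}1,&N\setminus S\subseteq B_i,\\0,&\text{otherwise},\end{cases}\tag{3}$$
which are supermodular. A common core point would satisfy $g(B_i)\le0$ for every $i$, contradicting $g(N)=1$. The disputed coalitions with champion $i$ are the complements of the non-empty subsets of $B_i$. ∎

**Proposition 1.** For $2\le k\le n$, let $D(n,k)$ be the least number of disputed coalitions among $k$ opinions with empty Bayesian core. Write $n=qk+s$ with $0\le s<k$. Then
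$$k\,2^{n/k}\le D(n,k)+k\le(k+s)2^q.\tag{4}$$
The upper bound is exact if $k$ divides $n$ or if $k=2$. The ratio of the two bounds is always less than $1.062$.

*Proof.* The lower bound follows from (2) and the arithmetic–geometric mean inequality. The upper bound follows from (3) with blocks as equal as possible. Their ratio is $(1+s/k)2^{-s/k}$, which equals 1 when $s=0$ and is at most $2/(e\ln2)<1.062$.

Now let $k=2$. By Frank's theorem, applied to $v_1$ and $S\mapsto1-v_2(N\setminus S)$, an empty Bayesian core gives complementary non-empty sets $S,T$ with $v_1(S)+v_2(T)>1$. For every $A\subseteq S$, supermodularity gives
$$v_1(S)+v_1(A\cup T)\le1+v_1(A),\qquad v_2(T)+v_2(A)\le v_2(A\cup T).$$
Adding these yields $(v_1-v_2)(A)>(v_1-v_2)(A\cup T)$, so $A$ or $A\cup T$ is disputed. This produces $2^{|S|}$ disputed coalitions, each of which contains $T$ or avoids it.

By symmetry, $B$ or $B\cup S$ is disputed for every $\emptyset\ne B\subsetneq T$. These coalitions are different from the previous ones. Hence
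$$|\mathcal D|+2\ge2^{|S|}+2^{|T|}\ge2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}.\qquad∎$$

*Remark 1.* Adding a convex combination of existing opinions does not change the Bayesian core. If $W$ has $k$ closed communicating classes, truthful exchange converges to one opinion in each class, and all other limiting opinions are convex combinations of these. Undisputed coalitions stay undisputed. The limiting Bayesian core is therefore non-empty whenever the initial opinions dispute fewer than $k(2^{n/k}-1)$ coalitions, even if consensus is never reached.

### B. Approximate agreement on the other coalitions

For $\delta\ge0$, let $\mathcal D_\delta$ be the family of coalitions with $\max_iv_i(S)-\min_iv_i(S)>\delta$.

**Theorem 2.** Let $v_1,\dots,v_k$ be opinions, $2\le k\le n$, with $|\mathcal D_\delta|\le\frac k4 2^{n/k}$. Then there is an allocation $g$ with $g(N)=1$ and
$$g(S)\ge v_i(S)-4\delta\qquad\text{for all }i\text{ and }S.$$

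*Proof.* Put $m=|\mathcal D_\delta|$. Then $\sum_{j=1}^k\binom mj<2^{n-1}$. This is immediate if $m<k$, and otherwise the sum is at most $(em/k)^k\le(e/4)^k2^n$. Hence some $R\subseteq N$ is neither a union nor an intersection of between 1 and $k$ members of $\mathcal D_\delta$. In particular, $R\notin\mathcal D_\delta$. Number the opinions so that $v_1(R)=\min_iv_i(R)$.

We first find $g\in\mathbb R^R$ such that
$$g(R)=v_1(R),\qquad g(S)\ge v_i(S)-2\delta\quad\text{for all }i\text{ and }S\subseteq R.\tag{5}$$
We may assume that $R\ne\emptyset$. On subsets of $R$, let
$$h=\max\{v_1,\ v_2-2\delta,\ \dots,\ v_k-2\delta\}.$$
Then $h(\emptyset)=0$ and $h(R)=v_1(R)$, so any core point of $h$ satisfies (5).

Suppose that this core is empty, and apply Lemma 1. Assign each support set to the least index attaining the maximum in $h$. By item 1, the sets assigned to $i$ form a chain $\mathcal C_i$. For $i\ge2$, they belong to $\mathcal D_\delta$. By item 2, some chain with $i\ge2$ is non-empty.

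Let $U$ be the union of the largest members of the non-empty chains with $i\ge2$. By the choice of $R$, the set $Q=R\setminus U$ is non-empty. The chain $\mathcal C_1$ gives load 1 to the players in $Q$ and less than 1 to those in $U$. Thus $Q$ is its smallest member.

Let $T$ be the largest member of a non-empty chain $\mathcal C_i$ with $i\ge2$. Neither $Q$ nor $Q\cup T$ lies in $\mathcal D_\delta$, since otherwise $R$ would be a union of at most $k$ members of $\mathcal D_\delta$. Consequently,
$$h(Q\cup T)\ge v_i(Q\cup T)-\delta\ge v_i(Q)+v_i(T)-\delta\ge v_1(Q)+v_i(T)-2\delta.$$
The right side equals $h(Q)+h(T)$. Since $Q$ and $T$ are disjoint and non-empty, this contradicts item 1 and proves (5).

This argument used neither the value of $N$ nor the minimality of $v_1(R)$. It therefore also applies to $N\setminus R$ and the *reflected* supermodular games
$$v_i^*(S)=v_i(N\setminus S)-1.\tag{6}$$
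Extend $g$ to $N\setminus R$ by the negative of the resulting vector. Then $g(N)=1$ and $g(S)\ge v_i(S)-2\delta$ for all $S\supseteq R$. For arbitrary $S$,
$$\begin{aligned}g(S)&=g(S\cap R)+g(S\cup R)-v_1(R)\\&\ge v_i(S\cap R)+v_i(S\cup R)-v_i(R)-4\delta\\&\ge v_i(S)-4\delta.\qquad∎\end{aligned}$$

By Proposition 1, the number of exceptional coalitions allowed here is optimal up to an absolute factor, already for $\delta=0$.

## IV. System dynamics with arbitrarily many opinions

Proposition 1 gives $D(n,n)=n$, so a few disputes can be decisive when every player has a separate opinion. This section shows how exchange changes that. The component common to all opinions is used to merge small coalitions into large ones, and the large ones then control the disputed values.

### A. Merging and absorbing small coalitions

Fix an integer $r$ with $1\le r<n$. Call a coalition *small* if it has at most $r$ members, and *large* otherwise.

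**Lemma 4.** Let $\mu$ be non-negative weights on small coalitions, with every load at least $\gamma\ge0$. There are non-negative weights $\nu$ with the same loads such that:

1. $\sum\mu_Sv(S)\le\sum\nu_Sv(S)$ for every supermodular game $v$;
2. the large coalitions have total $\nu$-weight at least $\gamma n/(2r)$.

*Proof.* Let $e_S$ be the unit weight on $S$, with $e_\emptyset=0$. Consider the non-negative vectors of the form
$$\nu=\mu+\sum_{S,T\text{ small}}\xi_{S,T}(e_{S\cup T}+e_{S\cap T}-e_S-e_T),\qquad\xi\ge0.$$
They all have the loads of $\mu$ and satisfy item 1. Maximize the total weight of the large coalitions. This linear program is feasible, and it is bounded because the loads are fixed.

By duality, its value is the minimum of $\sum\mu_Sc(S)$ over functions $c\ge0$ with $c(\emptyset)=0$, with $c=1$ on large coalitions, and with
$$c(S)+c(T)\ge c(S\cup T)+c(S\cap T)\qquad(S,T\text{ small}).\tag{7}$$
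For such a function, it suffices to find $y\in\mathbb R_{\ge0}^N$ with $y(S)\le c(S)$ for all small $S$ and $y(N)\ge n/(2r)$. Indeed, then $\sum\mu_Sc(S)\ge\sum\mu_Sy(S)\ge\gamma y(N)$.

Start with $y=0$ and $T=\emptyset$. Throughout, $T$ will be small and *tight*, meaning that $y(T)=c(T)$. Raise the coordinates outside $T$ at equal speed, possibly by zero, until a small set $S\not\subseteq T$ is tight. By (7),
$$y(S\cup T)=c(S)+c(T)-y(S\cap T)\ge c(S\cup T).$$
If $S\cup T$ is small, it is tight, and we continue with $S\cup T$ in place of $T$.

Eventually $S\cup T$ is large. At that point $y(S\cup T)\ge1$ and $|S\cup T|\le2r$, and every coordinate outside $S\cup T$ is a largest coordinate of $y$. Hence $y(N)\ge n/(2r)$. ∎

Now fix a finite family of supermodular games $v_i$ and a set $R\subseteq N$. A *list on $R$* is a finite collection of entries $(S,\omega,i)$, each consisting of a set $S\subseteq R$, a weight $\omega\ge0$ and a label $i$. Its *value* is $\sum\omega\,v_i(S)$. It is *balanced* if every player in $R$ has load 1.

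Call $U\subseteq R$ *clear in $R$* if some chain from $U$ to $R$, adding one player at a time, consists entirely of undisputed coalitions, including its endpoints.

**Lemma 5.** If the entries with clear sets in a balanced list on $R$ have total weight at least 1, then $R$ is undisputed and the value of the list is at most $v(R)$.

*Proof.* The existence of a clear set implies that $R$ is undisputed. Remove weight exactly 1 from the clear entries, and regard the removed weight as the distribution of a random set $U$. The remaining list gives player $a$ the load $q_a=\mathbb P(a\notin U)$. Its entries of positive weight are therefore subsets of $R'=\{a\in R:q_a>0\}$.

Let $g^U\in\mathbb R^{R\setminus U}$ be the marginal vector along an undisputed chain from $U$ to $R$. It is the same for every game. By supermodularity and Shapley's theorem, for all $i$ and $S\subseteq R$,
$$v_i(S)-v_i(S\cap U)\le v_i(S\cup U)-v(U)\le g^U(S\setminus U).\tag{8}$$

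For $a\in R'$, put $p_a=\mathbb E[g^U_a\mid a\notin U]$. For $S\subseteq R'$, put $f_i(S)=v_i(S)-p(S)$. Since
$$\mathbb E\,g^U(S\setminus U)=\sum_{a\in S}q_ap_a=p(S)-\mathbb E\,p(S\cap U),$$
averaging (8) gives $f_i(S)\le\mathbb Ef_i(S\cap U)$.

It follows that $f_i\le0$. Otherwise, take an inclusion-minimal $S\subseteq R'$ with $f_i(S)>0$. It is non-empty, so $\mathbb P(S\subseteq U)<1$, and
$$f_i(S)\le\mathbb P(S\subseteq U)f_i(S)<f_i(S).$$
The value of the original list is thus at most
$$\mathbb E\,v(U)+\sum_{a\in R'}q_ap_a=\mathbb E\big[v(U)+g^U(R\setminus U)\big]=v(R).\qquad∎$$

### B. Existence of a stable allocation

**Theorem 3.** Let $v_0,v_1,\dots,v_\ell$ be any number of opinions, and let $\mathcal D$ be their disputed family. For $\alpha\in[0,1]$, put $z_i=\alpha v_0+(1-\alpha)v_i$. The Bayesian core of $z_0,\dots,z_\ell$ is non-empty under either of the following conditions:

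- **(a)** every member of $\mathcal D$ has at most $\alpha n/2$ players;
- **(b)** $|\mathcal D|\le2^{\alpha n/2}/(12n)$.

*Proof.* Suppose that the Bayesian core is empty. Then $\mathcal D\ne\emptyset$, and there are balanced weights $\lambda$ and labels $i(S)$ with
$$\sum_S\lambda_Sz_{i(S)}(S)>1.\tag{9}$$
Choosing a vertex of the polytope of balanced weights, we may assume that the support has at most $n$ members. Deleting $N$ and rescaling, we may assume that they are all proper.

Fix $r$ with $1\le r<n$, and let $\beta$ be the total $\lambda$-weight of the large coalitions. Apply Lemma 4 to the restriction of $\alpha\lambda$ to the small coalitions. It gives weights $\nu$ whose total weight $M$ on large coalitions satisfies
$$M\ge\frac{\alpha n}{2r}\max\{1-\beta,0\}.\tag{10}$$

For $R\subseteq N$, let $L_R$ be the list with the following entries:

- $(S\cap R,\ (1-\alpha)\lambda_S,\ i(S))$ for all $S$;
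- $(S\cap R,\ \alpha\lambda_S,\ 0)$ for large $S$;
- $(S\cap R,\ \nu_S,\ 0)$ for all $S$.

This list is balanced on $R$. Since $S\mapsto v_0(S\cap R)$ is supermodular, Lemma 4 gives
$$\sum_S\lambda_Sz_{i(S)}(S\cap R)\le\operatorname{value}(L_R).\tag{11}$$

*Case (a).* Let $r$ be the largest size of a disputed coalition, and take $R=N$. Every large coalition is clear. By (10), the large entries have weight $\beta+M\ge1$. Lemma 5 and (11) contradict (9).

*Case (b).* Take $r=\lfloor(\alpha n-1)/2\rfloor$. Condition (b) and $\mathcal D\ne\emptyset$ imply $r\ge1$. Since $2r\le\alpha n(1-1/n)$, inequality (10) gives
$$\beta+(1-1/n)M\ge1.\tag{12}$$
Put $\eta=|\mathcal D|2^{-r}$. Since $r>(\alpha n-3)/2$, we have $4n\eta<2^{3/2}/3<1$.

Choose $R\subseteq N$ uniformly at random. For each large $S$, fix a chain from $S$ to $N$ that adds one player at a time. Intersecting it with $R$ and deleting repetitions gives such a chain from $S\cap R$ to $R$. For a member $Y$ of the original chain, $Y\cap R$ is a uniform subset of $Y$, so it is disputed with probability at most $|\mathcal D|2^{-|Y|}$. Hence
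$$\mathbb P(S\cap R\text{ is not clear in }R)\le\sum_{j>r}|\mathcal D|2^{-j}=\eta.$$

Say that a large $S$ *fails* if $S\cap R$ is not clear. By the union bound, some large member of the support of $\lambda$ fails with probability at most $n\eta$. By Markov's inequality, the failing sets have $\nu$-weight greater than $M/n$ with probability at most $n\eta$. Outside these two events, (12) allows us to apply Lemma 5. So with probability at least $1-2n\eta$, the set $R$ is undisputed and
$$\sum_S\lambda_Sz_{i(S)}(S\cap R)\le v(R).\tag{13}$$

The derivation of (13) used neither (9) nor the value of $N$. Let $\Lambda=\sum\lambda_S$, which exceeds 1 because the support sets are proper. The weights $\lambda^*_{N\setminus S}=\lambda_S/(\Lambda-1)$ are balanced. Repeat the derivation with these weights, the reflected games (6), and the uniform set $N\setminus R$. With probability at least $1-2n\eta$, it gives
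$$\sum_S\lambda_S\big(z_{i(S)}(S\cup R)-1\big)\le(\Lambda-1)(v(R)-1).\tag{14}$$

Since $4n\eta<1$, some undisputed $R$ satisfies both (13) and (14). Supermodularity now gives
$$\sum_S\lambda_Sz_{i(S)}(S)\le\sum_S\lambda_S\big(z_{i(S)}(S\cap R)+z_{i(S)}(S\cup R)-v(R)\big)\le1,$$
contradicting (9). ∎

**Corollary 1.** Consider the dynamics (1) on any network.

1. Under truthful reporting, the Bayesian core at time $t$ is non-empty if the disputed family of the initial opinions satisfies (a) or (b) with $\alpha=\alpha_t$.
2. Suppose that players may lie, but every report is supermodular with value 1 on $N$. The Bayesian core at time $t$ is non-empty if the disputed family of all initial opinions and earlier reports satisfies (a) or (b) with $\alpha=(1-(1-\theta)^t)\alpha(W)$.

*Proof.* In item 1, every $v_i[t]$ gives $v_j[0]$ a weight of at least $\min_{i'}(P_t)_{i'j}$. In item 2,
$$v_i[t]=(1-\theta)^tv_i[0]+\theta\sum_{s<t}(1-\theta)^{t-1-s}\sum_jw_{ij}x_j[s],$$
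and $w_{ij}\ge\min_{i'}w_{i'j}$. In both cases, the weights common to all players sum to $\alpha$. Therefore $v_i[t]=\alpha u_0+(1-\alpha)u_i$, where $u_0,\dots,u_n$ are convex combinations of the games under consideration. These are opinions, and they dispute no new coalition. Theorem 3 applies. ∎

*Remark 2.* The equilibrium lies in [1] are multiples of the Shapley coefficient vectors and alter every non-empty proper coalition. Item 2 concerns lies confined to few or to small coalitions, and does not cover that equilibrium.

### C. Sharpness

**Proposition 2.** Let $n=qr$ with $q,r\ge2$. There are initial opinions with exactly $q(2^r-1)$ disputed coalitions, all of size at most $r$, for which truthful exchange behaves as follows.

1. If $w_{in}=1$ for all $i$, the Bayesian core at time $t$ is non-empty if and only if $\alpha_t\ge2r/n$.
2. On the uniform complete network, it is empty whenever $\alpha_t(1+(q-2)/n)<2/q$.

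*Proof.* Partition $N$ into blocks $B_1,\dots,B_q$ of size $r$. Give player $i\le q$ the opinion (3). Give every other player the opinion
$$v_0(S)=\tfrac12\max\{0,\ b(S)-q+2\},$$
where $b(S)$ counts the blocks contained in $S$. This game is supermodular, being a non-decreasing convex function of a non-decreasing supermodular function. All the opinions vanish when at least two blocks are incomplete. The disputed coalitions are exactly the complements of the non-empty subsets of single blocks.

In the first network, $v_i[t](N\setminus B_i)=1-\alpha_t/2$ for $i\le q$. A Bayesian core point must therefore satisfy $g(B_i)\le\alpha_t/2$. In the second network, the same computation gives
$$g(B_i)\le\frac{\alpha_t}{2}\Big(1+\frac{q-2}{n}\Big).$$
Summing over the blocks proves both claims of emptiness.

Finally, replace every opinion $v$ by $S\mapsto v(N\setminus S)-1+2|S|/n$. This is again an opinion. The replacement commutes with averaging and transforms cores by $g_a\mapsto2/n-g_a$, so it preserves emptiness. It also replaces the disputed coalitions by their complements, which have size at most $r$. The non-emptiness in item 1 now follows from Corollary 1. ∎

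Thus condition (a) is exact in these examples. Moreover, no $c>1/2$ can replace the constant $1/2$ in (a) or in the exponent of (b), even for one round on the uniform network. To see this, fix $q$, choose $\theta<2/q$ with $c\theta>1/q$, and let $r\to\infty$.

## V. Real world applications

Equity division and legislation are the two applications proposed in [1]. The following examples assume supermodular opinions with a common total value.

Suppose that six founders are divided between two views of their company. By Proposition 1, a division that is stable in both views exists unless they disagree about at least 14 of the 62 non-empty proper coalitions. For two parties in a chamber of 100 members, the corresponding number is $2^{51}-2$. Both numbers are exact.

Suppose instead that each of the 100 members has a separate opinion, but the disputes concern only groups of at most five. The Bayesian core can then be empty. By Corollary 1, one truthful round on the uniform network with $\theta=0.1$ makes it non-empty, although every difference between two opinions retains 90% of its original size.

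## VI. Conclusions and Future work

For supermodular opinions that agree on the grand coalition, a stable allocation can exist far from consensus. With a fixed number of opinions, an empty Bayesian core requires exponentially many disputed coalitions. The same holds for any number of opinions once truthful exchange has brought the Doeblin coefficient to a fixed positive level.

Three questions remain. The first is whether the upper bound in (4) is exact when $k\ge3$ does not divide $n$. The second is the best exponent in Theorem 3(b) for each fixed $\alpha$, since Proposition 2 matches $\alpha/2$ only as $\alpha$ approaches a number $2/q$ from below. The third is whether Theorem 3 has an approximate version whose error, as in Theorem 2, is independent of $n$.
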